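# On Kernels for Strong Equivalence under Rule Refinement: A Classification for Finite Sets of Link Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of Dung's argumentation frameworks can be decided by comparing kernels. Buraglio, Dvořák and Woltran transferred this result to atomic logic programs with one rule per head, updated by Rule Refinement. We determine how far kernels extend. We consider finite frameworks whose links are drawn from a fixed finite set Γ of Boolean functions. Links with a common target are read conjunctively, under the semantics of logic programming, and expansions may contain attacks. For stable, complete, grounded, preferred and semi-stable semantics, we characterize strong equivalence and classify its complexity for every Γ: it is in AC⁰, NL-complete, P-complete or coNP-complete. Unless P = NP, polynomial-time kernels exist exactly when all functions in Γ are Horn or all are monotone. First-order kernels exist exactly when all functions are antitone, that is, express collective attacks. Under stable semantics, this is also exactly the case in which a schematic link-by-link translation can turn Rule Refinement into ordinary union of programs.

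## 1 Introduction

Two knowledge bases are strongly equivalent if no common update can tell them apart. Logic programming and abstract argumentation give very different accounts of this relation. For logic programs it is equivalence in the logic of here-and-there [15], and deciding it is coNP-complete [16]. For Dung's argumentation frameworks (AFs) [9], it suffices to delete some locally recognizable attacks and compare the resulting graphs, called *kernels* [18]. Kernels have also been found for frameworks with collective attacks [10] and with claims [4].

Buraglio, Dvořák and Woltran [7] traced the mismatch between the two fields to their notions of update. A new rule gives an atom another way to be derived, whereas a new attack gives an argument another condition to meet. Their *Rule Refinement* updates programs in the second way. It yields a kernel for programs with one rule per head and no positive body atoms. They ask for a characterization covering normal programs, and for its connection to frameworks with support. This raises a more general question: once the updates are aligned, which formalisms have kernels?

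**Example 1.** A house search ($s$) requires a warrant ($w$), which requires a report ($r$). The report is attacked by evidence of forgery ($f$). Consider

$$P=\{s\gets w.,\;\; w\gets r.,\;\; r\gets \mathtt{not}\,f.,\;\; f\gets.\}$$

and let $Q$ result from adding $\mathtt{not}\,f$ to the first rule. No refinement distinguishes $P$ from $Q$. The new attack is redundant because of a chain of supports, which could be arbitrarily long. If each step of the chain may rest on one of several alternatives, redundancy depends on all compatible combinations of them.

We answer the question for every formalism given by finitely many Boolean link types, read conjunctively and under the semantics of logic programming. Examples are AFs, collective attacks of bounded size, and necessary supports. We first characterize strong equivalence for five semantics in terms of derivation orders (Theorem 1). This covers head-wise Rule Refinement of all normal programs in which every atom heads a rule. Our main result places every such formalism in one of four complexity classes, the same for all five semantics (Theorem 2). From it we determine when polynomial-time kernels exist, assuming P ≠ NP, and when first-order kernels exist (Theorem 3). Finally, for stable semantics, we determine when fixed rule schemata with auxiliary atoms can reduce refinement to union (Theorem 4). Proofs are in the appendix.

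## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $X+a=X\cup\{a\}$. All programs and frameworks are finite.

**Logic Programming.** A normal program consists of rules $a\gets b_1,\dots,b_k,\mathtt{not}\,c_1,\dots,\mathtt{not}\,c_m$. The reduct $P^Y$ drops each rule with some $c_i\in Y$ and deletes the remaining negative literals. A *partial stable model* [19] is a pair $(T,U)$ with $T\subseteq U$ such that $T$ is the least model of $P^U$ and $U$ is the least model of $P^T$. As in [7], a program is *strict* if each of its atoms heads a rule, and *h-unique* if no atom heads two rules.

**Rule Refinement.** The rule $\mathtt{refine}(r,r')$ has the head of $r$ and the union of the two bodies. For strict programs $P$ and $R$, the update $P\uplus R$ consists of

- all rules $\mathtt{refine}(r,r')$ where $r\in P$ and $r'\in R$ have the same head, and
- all rules of either program whose head is not a head in the other.

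On strict h-unique programs without positive body atoms, this is the operator $\uplus$ of [7].

**Boolean Functions.** A *link type* is a function $f:2^{[k]}\to\{0,1\}$, and the elements of $[k]$ are its *slots*. An *implicant* of $f$ is a pair $(I,J)$ of disjoint sets of slots such that $f(Z)=1$ whenever $I\subseteq Z\subseteq[k]\setminus J$. We call $f$

- *monotone* (resp. *antitone*) if its true sets are closed under supersets (resp. subsets);
- *Horn* if its true sets are closed under binary intersection;
- *simple* if there are a set $M$ of slots and an antitone $f'$ such that $f(Z)=1$ iff $M\subseteq Z$ and $f'(Z\setminus M)=1$.

Antitone types are simple, and simple types are Horn. A set of types has one of these properties if all its members do.

**Complexity.** Completeness refers to logspace reductions. We use the following standard facts [13]. Reachability in topologically numbered acyclic graphs is NL-complete. NL is closed under complement and first-order operations. The monotone circuit value problem is P-complete. The reachability problem is not in AC⁰, since parity reduces to it [11].

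## 3 From Links to Rules and Back

### 3.1 Frameworks with Boolean Links

We fix an infinite universe of arguments.

**Definition 1.** A *link* $\ell$ is an expression $a\Leftarrow f(b_1,\dots,b_k)$, where $f$ is a link type and $a,b_1,\dots,b_k$ are arguments, not necessarily distinct. Its *target* is $a$. A *framework* $F=(A,L)$ consists of a set $A$ of arguments and a set $L$ of links over $A$. It is a *Γ-framework* if all its types belong to Γ. Union of frameworks is componentwise.

Thus $a\Leftarrow\neg b$ is an *attack*, $a\Leftarrow\neg b\vee\neg c$ is a collective attack, and $a\Leftarrow b$ is a *necessity*. The link $a\Leftarrow b\vee c$ makes one of two arguments necessary for $a$, as in [17].

**Definition 2.** The link $\ell$ *holds at* a pair $(X,Y)$ of sets of arguments if $f$ has an implicant $(I,J)$ with $b_i\in X$ for all $i\in I$ and $b_j\notin Y$ for all $j\in J$. Otherwise it *fails*. Let $\Phi_F(X,Y)$ be the set of $a\in A$ such that all links with target $a$ hold at $(X,Y)$.

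We write $X_\ell=\{i\mid b_i\in X\}$.

**Lemma 1.** *Let $\ell$ be a link of type $f$.*

1. *If $\ell$ holds at $(X,Y)$, it still holds when $X$ grows or $Y$ shrinks.*
2. *If $X_\ell\subseteq Y_\ell$, then $\ell$ holds at $(X,Y)$ iff $f(Z)=1$ for all $Z$ with $X_\ell\subseteq Z\subseteq Y_\ell$.*
3. *For monotone $f$, the link holds at $(X,Y)$ iff $f(X_\ell)=1$. For simple $f$, it holds iff $M\subseteq X_\ell$ and $f'(Y_\ell\setminus M)=1$.*
4. *For Horn $f$, if $\ell$ holds at $(X,Y)$ and $(X',Y')$, it holds at $(X\cap X',Y\cap Y')$.*

Let $D_F(Y)$ be the least fixed point of $X\mapsto\Phi_F(X,Y)$. The operator $D_F$ is antitone.

**Definition 3.** A *labelling* is a pair $(T,U)$ with $T\subseteq U\subseteq A$. Arguments in $T$ are *in*, those in $U\setminus T$ are *undecided*, and the others are *out*. The labelling is *total* if $T=U$. It is *complete* (co) if $T=D_F(U)$ and $U=D_F(T)$. A complete labelling is

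- *stable* (stb) if it is total;
- *grounded* (gr) if $T$ is least among complete labellings;
- *preferred* (pr) if $T$ is maximal among complete labellings;
- *semi-stable* (ss) if $U\setminus T$ is minimal among complete labellings.

From now on, $\sigma$ is one of these five semantics. We write $\sigma(F)$ for the set of *extensions*, that is, of sets $T$ such that some $(T,U)$ is a $\sigma$-labelling.

### 3.2 Frameworks and Normal Programs

A framework $F$ determines a program $P_F$. For each argument $a$ and each choice of one minimal implicant per link with target $a$, include the rule for $a$ whose body collects the chosen literals. Then $\Phi_F(\cdot,Y)$ is the immediate consequence operator of $P_F^Y$. Hence the complete labellings of $F$ are the partial stable models of $P_F$. In particular, Definition 3 agrees with the established semantics of AFs, collective attacks [1] and necessities [2].

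Conversely, a strict normal program determines a framework with the same operator. Give each atom one link, namely the disjunction of its rule bodies, with a separate slot for each occurrence of a literal. Both $\uplus$ and union of frameworks conjoin the conditions on a shared head. So this translation turns Rule Refinement into union, without changing $\Phi$.

### 3.3 Strong Equivalence and Kernels

**Definition 4.** Frameworks $F$ and $G$ are *strongly equivalent*, written $F\equiv_\sigma G$, if $\sigma(F\cup H)=\sigma(G\cup H)$ for every framework $H$.

A *$\sigma$-kernel for Γ* is a map $\kappa$ from Γ-frameworks to Γ-frameworks such that $\kappa(F)\equiv_\sigma F$, and $F\equiv_\sigma G$ iff $\kappa(F)=\kappa(G)$.

A Γ-framework is a relational structure with universe $A$ and one relation per type. A kernel is *first-order* if the relations of $\kappa(F)$ are defined in $F$ by fixed first-order formulas. The AF kernels of [18] are of this kind.

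## 4 Schedules Capture Strong Equivalence

An expansion can make one argument depend on another. It can therefore observe the order in which arguments are derived.

**Definition 5.** An *ordered labelling* $s=(T,U,<)$ is a labelling with a linear order on $U$ in which $T$ is an initial segment. For $a\in U$, let $U_{<a}$ be the set of its predecessors, and put

$$s(a)=\begin{cases}(U_{<a},U)&\text{if }a\in T,\\ (U_{<a},T)&\text{otherwise.}\end{cases}$$

We call $s$ a *schedule* of $F$ if $a\in\Phi_F(s(a))$ for all $a\in U$. We then say that $(T,U)$ *carries* a schedule. The *pending* and the *open* arguments are

$$\mathit{pend}_F(s)=\Phi_F(T,U)\cap(U\setminus T),\qquad \mathit{open}_F(s)=\Phi_F(U,T)\setminus U.$$

A pending argument is undecided although it could be accepted. An open argument is out although nothing defeats it. Neither set depends on the order. Call $T$ *admissible* if $(T,D_F(T))$ is a labelling that carries a schedule.

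**Lemma 2.** *Let $F$ be a framework.*

1. *Every schedule satisfies $T\subseteq D_F(U)$ and $U\subseteq D_F(T)$. It has no open argument iff $U=D_F(T)$.*
2. *A labelling is complete iff it carries a schedule without pending or open arguments.*
3. *The empty set is admissible. If $T$ is admissible and $a$ is pending for $(T,D_F(T))$, then $T+a$ is admissible. Any maximal sequence of such additions starting from $\emptyset$ ends in the grounded extension.*
4. *The preferred extensions are the maximal admissible sets. The semi-stable labellings are the preferred labellings whose undecided set is minimal among preferred labellings.*

**Theorem 1.** *$F\equiv_\sigma G$ iff $F$ and $G$ have the same arguments and satisfy the condition for $\sigma$ below.*

| $\sigma$ | $F$ and $G$ have the same | and each of these has the same |
|---|---|---|
| stb | total schedules | open arguments |
| pr, ss | schedules | open arguments |
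| gr | schedules | pending arguments |
| co | schedules | open and pending arguments |

*If $F\not\equiv_\sigma G$, they are distinguished by an expansion containing only attacks and necessities.*

The relations between the four AF kernels of [18] therefore persist for arbitrary links.

**Corollary 1.** *The relations $\equiv_{\rm pr}$ and $\equiv_{\rm ss}$ coincide and imply $\equiv_{\rm stb}$. Moreover, $F\equiv_{\rm co}G$ iff $F\equiv_{\rm gr}G$ and $F\equiv_{\rm pr}G$.*

**Example 2.** On the arguments $a,b$, take the link sets $\{a\Leftarrow b,\ b\Leftarrow a\}$ and $\{a\Leftarrow a,\ b\Leftarrow b\}$. Each has only the empty schedule, with no open argument, so they are strongly equivalent. They share no link, and neither is equivalent to the empty link set. Thus no kernel for necessities can work by deleting links alone.

Other types can imitate necessities and attacks. If $p$ is not antitone, fix $W$ and $i\notin W$ with $p(W)=0$ and $p(W+i)=1$. Let $\mathsf{sup}_{t,z}(y)$ be $p$ with $t$ in the slots of $W$, $y$ in slot $i$, and $z$ elsewhere.

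If $n$ is not monotone, fix $V$ and $j\notin V$ with $n(V)=1$ and $n(V+j)=0$. Let $\mathsf{att}_{t,z}(y)$ be $n$ with $t$ in the slots of $V$, $y$ in slot $j$, and $z$ elsewhere.

**Lemma 3.** *For any arguments $x,y,t,z$ and any pair $(X,Y)$:*

1. *$x\Leftarrow\mathsf{sup}_{t,z}(y)$ holds if $t,y\in X$ and $z\notin Y$. It fails if $t\in Y$ and $y,z\notin X$.*
2. *$x\Leftarrow\mathsf{att}_{t,z}(y)$ holds if $t\in X$ and $y,z\notin Y$. It fails if $t,y\in Y$ and $z\notin X$.*

As a first consequence, a formalism that contains attacks needs no expansions from outside itself.

**Proposition 1.** *For Γ-frameworks, $\equiv_\sigma$ is unchanged if expansions are restricted to $(\Gamma\cup\{\neg x\})$-frameworks.*

## 5 Link Types Determine the Kernels

Throughout this section, Γ is a fixed finite set of link types.

### 5.1 The Complexity of Strong Equivalence

We say that $F$ *entails* a link $\ell$ over its arguments if $F\equiv_\sigma F+\ell$.

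**Lemma 4.** *Two frameworks with the same arguments are strongly equivalent iff each entails all links of the other. A link $\ell$ with target $a$ is not entailed by $F$ iff $F$ has a schedule $s=(T,U,<)$, total if $\sigma={\rm stb}$, satisfying one of the following:*

- **(W1)** *$a\in U$ and $\ell$ fails at $s(a)$;*
- **(W2)** *$\sigma\in\{{\rm gr},{\rm co}\}$, $a\in\mathit{pend}_F(s)$, and $\ell$ fails at $(T,U)$;*
- **(W3)** *$\sigma\neq{\rm gr}$, $a\in\mathit{open}_F(s)$, and $\ell$ fails at $(U,T)$.*

We call such a schedule a *witness*. The upper bounds come from searching for one.

**Proposition 2.** *Entailment of Γ-links by Γ-frameworks is in coNP. It is in P if Γ is Horn or monotone, in NL if Γ is simple, and first-order definable if Γ is antitone.*

For the lower bounds, a *constraint* is a propositional implication $x\to f(u_1,\dots,u_k)$, where $f\in\Gamma$, $x$ is a variable, and each $u_i$ is a variable, $0$ or $1$. A system of constraints is *acyclic* if its variables can be ordered so that, in each constraint, the variables on the right precede $x$. We identify a model with its set of true variables.

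Links have no constants, and their arguments may be undecided. The next lemma overcomes both obstacles with one construction for all five semantics.

**Lemma 5.** *Suppose that Γ is not antitone. From an acyclic system $C$ and a variable $g$, one can compute in logspace Γ-frameworks $F$ and $G$ such that, for every $\sigma$,*

$$F\equiv_\sigma G\quad\text{iff}\quad\text{no model of }C\text{ contains }g.$$

*The frameworks have the same arguments. They contain one link per constraint and a fixed number of further links.*

We can now state the classification.

**Theorem 2.** *For every finite Γ and every $\sigma\in\{{\rm stb},{\rm co},{\rm gr},{\rm pr},{\rm ss}\}$, deciding $\equiv_\sigma$ on Γ-frameworks is*

1. *in AC⁰, if Γ is antitone;*
2. *NL-complete, if Γ is simple but not antitone;*
3. *P-complete, if Γ is Horn or monotone, but not simple;*
4. *coNP-complete, if Γ is neither Horn nor monotone.*

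**Example 3.** The theorem gives the following results.

| Links | Γ | Complexity |
|---|---|---|
| collective attacks of size at most $k$ | $\neg x_1\vee\dots\vee\neg x_k$ | in AC⁰ |
| attacks and necessities | $\neg x,\ \ x$ | NL-complete |
| attacks with one exception | $\neg x\vee y$ | P-complete |
| alternative supports | $x\vee y$ | P-complete |
| attacks and alternative supports | $\neg x,\ \ x\vee y$ | coNP-complete |
| attacks with two exceptions | $\neg x\vee y\vee y'$ | coNP-complete |

**Corollary 2.** *For strict normal programs and updates, and each of the five semantics, strong equivalence under $\uplus$ is coNP-complete. It remains so with at most two rules per head, and it is NL-complete for h-unique programs.*

### 5.2 The Existence of Kernels

Example 2 rules out deletion as a general method, so we saturate instead. For $F=(A,L)$, let

$$\kappa_\sigma(F)=\big(A,\ \{\ell\mid \ell\text{ is a }\Gamma\text{-link over }A\text{ entailed by }F\}\big).$$

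**Theorem 3.** *For every finite Γ and each of the five semantics, $\kappa_\sigma$ is a $\sigma$-kernel for Γ.*

1. *If Γ is Horn or monotone, $\kappa_\sigma$ is computable in polynomial time. Otherwise no $\sigma$-kernel is, unless P = NP.*
2. *If Γ is antitone, $\kappa_\sigma$ is first-order. Otherwise no $\sigma$-kernel is.*

### 5.3 Rule Refinement and Ordinary Union

One might try to avoid Rule Refinement by changing the translation. For AFs, the familiar rules $a\gets\mathtt{not}\,\mathit{out}(a)$ for each argument and $\mathit{out}(a)\gets b$ for each attack do this. We determine how far that method reaches.

**Definition 6.** A *schematic translation* for Γ consists of a finite program $\pi(x_0)$ and, for each $k$-ary $f\in\Gamma$, a finite program $\pi_f(x_0,\dots,x_k)$. Their atoms are the listed placeholders and auxiliary atoms $q(x_{i_1},\dots,x_{i_r})$ over them, with $r\ge0$. Disjunctive heads and constraints are allowed.

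The program $\tau(F)$ is the union of $\pi(a)$ over all arguments $a$ and of $\pi_f(a,b_1,\dots,b_k)$ over all links $a\Leftarrow f(b_1,\dots,b_k)$. The translation is *faithful* if, for every Γ-framework $F=(A,L)$, the answer sets of $\tau(F)$ restricted to $A$ are exactly the stable extensions of $F$.

Here an answer set is a minimal model of its reduct. Every schematic translation satisfies $\tau(F\cup G)=\tau(F)\cup\tau(G)$.

**Theorem 4.** *Γ has a faithful schematic translation iff Γ is antitone.*

## 6 Discussion

Aligning the updates of the two fields does not by itself make strong equivalence syntactic. In our setting, first-order kernels belong exactly to the formalisms that have only attacks. Necessities introduce reachability. Alternative supports together with attacks already reach the complexity of ordinary strong equivalence of programs.

The closest earlier results are the kernels for AFs [18], collective attacks [10] and atomic programs [7]. For attacks alone, the positive parts of our theorems recover what is known. Rapberger and Ulbricht [20] establish intractability and a tractable fragment in assumption-based argumentation, where updates add rules. Baumann and Strass [5] study the existence of characterizing logics in the abstract.

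Theorem 1 builds on several earlier ideas. Pending and open arguments are close to the neighbourhood information that Baumann, Linsbichler and Woltran [3] attach to conflict-free sets. Lemma 2(3) is a form of Dung's fundamental lemma [9]. The stable case is related to Woltran's equivalence with separate head and body alphabets [21], since a single update can act through guard atoms in rule bodies. For disjunctive supports without attacks, the derivation orders form an antimatroid, and Yoshikawa, Hirai and Makino [22] compare such antimatroids in polynomial time. Definition 2 applies the ultimate approximation of [8] to each link type separately.

Theorem 2 follows the approach of Böhler, Hemaspaandra, Reith and Vollmer [6] to classical equivalence of Boolean constraints. We borrow from them the tests on single constraints and the use of saturation as a normal form. Our boundary between P and coNP turns out to be the one their theorem gives for the implications $x\to f(\bar y)$. The equivalence relations themselves are incomparable: the frameworks of Example 2 differ classically, while reversing an attack preserves the classical models. The proof of Theorem 4 uses a cut-and-paste argument familiar from local certification [12]. Janhunen [14] proves related intranslatability results between classes of programs under union.

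We have not treated infinite sets of types, where the representation of a link matters. Nor have we treated the ungrounded attacks and identifier-based updates of [7], or semantics of abstract dialectical frameworks that accept circular support.

## A Omitted Proofs

We omit the subscript $F$ when it is clear, and we use Lemma 1(1) without mention.

### Proof of Lemma 1

(1) The same implicant applies.

(2) An implicant showing that $\ell$ holds covers all the stated sets $Z$. Conversely, if $f$ is true on all of them, then $(X_\ell,[k]\setminus Y_\ell)$ is an implicant.

(3) If $(I,J)$ shows that $\ell$ holds, then $I\subseteq X_\ell$ and $f(I)=f(I\cup Y_\ell)=1$. This gives both forward implications. For the converses, use the implicants $(X_\ell,\emptyset)$ and $(M,[k]\setminus(M\cup Y_\ell))$, respectively.

(4) Let $(I,J)$ and $(I',J')$ be the two implicants. If $Z$ contains $I\cap I'$ and avoids $J\cup J'$, then $Z=(Z\cup I)\cap(Z\cup I')$ is an intersection of true sets. So $(I\cap I',J\cup J')$ is an implicant, and it shows that $\ell$ holds at $(X\cap X',Y\cap Y')$. ∎

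### Proof of Lemma 2

We use the following observation.

(∗) If $T\subseteq D(T)$, then $D(T)\setminus T$ can be listed after $T$ so that each of its members lies in $\Phi(X,T)$, where $X$ is the set of that member's predecessors.

To see this, start from $X=T$ and add elements of $\Phi(X,T)\setminus X$ one at a time. The set stays within $D(T)$ and ends closed under $\Phi(\cdot,T)$, so it ends as $D(T)$.

(1) Both inclusions follow by induction along $<$, since every $a\in U$ lies in $\Phi(U_{<a},T)$ and every $a\in T$ lies in $\Phi(U_{<a},U)$. No argument is open iff $\Phi(U,T)\subseteq U$. Given $U\subseteq D(T)$, this is equivalent to $U=D(T)$.

(2) Suppose a schedule has no open or pending argument. Then $U=D(T)$ and $\Phi(T,U)\subseteq\Phi(U,T)\subseteq U$. As nothing is pending, $\Phi(T,U)\subseteq T$. So $D(U)\subseteq T$, with equality by (1).

Conversely, let $(T,U)$ be complete. List $T$ in the order of its derivation in $D(U)$ and continue by (∗). This is a schedule. The equations $\Phi(T,U)=T$ and $\Phi(U,T)=U$ exclude pending and open arguments.

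(3) The empty set is admissible by (∗). Let $(T,U,<)$ be a schedule with $U=D(T)$, let $a$ be pending, and list $T'=T+a$ with $a$ last. Each $x\in T'$ lies in $\Phi(T'_{<x},U)$. Since $T'\subseteq U$, induction gives $T'\subseteq D(T')$. Since $D(T')\subseteq U$, each $x\in T'$ also lies in $\Phi(T'_{<x},D(T'))$. By (∗), $T'$ is admissible.

By (2), a maximal sequence of additions ends in a complete extension. Let $(T^*,U^*)$ be any complete labelling. If $T\subseteq T^*$, then $D(T)\supseteq U^*$, so every pending argument lies in $\Phi(T^*,U^*)=T^*$. A sequence starting from $\emptyset$ therefore stays within $T^*$, and it ends in the least complete extension.

(4) Complete extensions are admissible by (2). Maximal admissible sets are complete by (2) and (3). This proves the first claim. If $(T,U)$ and $(T',U')$ are complete and $T\subsetneq T'$, then $U'\subseteq U$ and so $U'\setminus T'\subsetneq U\setminus T$. As every complete extension lies in a preferred one, the second claim follows. ∎

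### Proof of Theorem 1

*Sufficiency.* An ordered labelling is a schedule of $F\cup H$ iff its restrictions to the arguments of $F$ and of $H$ are schedules of these frameworks. An argument is pending (resp. open) in the union iff it is so in each of the two parts that contains it. Hence the condition for $\sigma$ passes from $F,G$ to $K=F\cup H$ and $K'=G\cup H$.

For co and stb, apply Lemma 2(2), noting that total schedules have no pending arguments.

For pr and ss, Lemma 2(1) shows that $K$ and $K'$ have the same admissible sets $T$, with $D_K(T)=D_{K'}(T)$. Now apply Lemma 2(4).

For gr, let $T$ be admissible in both frameworks. A schedule of $K$ on $(T,D_K(T))$ is a schedule of $K'$, so $D_K(T)\subseteq D_{K'}(T)$. By symmetry these sets are equal, and so the same arguments are pending. The process in Lemma 2(3) can thus make the same additions in both frameworks, and it stops at the same set.

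*Necessity.* Suppose first that $a$ is an argument of $F$ but not of $G$. Let $H$ consist of the arguments of $G$ and a fresh $t$ attacking all of them. Let $H'$ be $H$ with $a$ added as an isolated argument. Then $F\cup H=F\cup H'$, whereas $\sigma(G\cup H)=\{\{t\}\}$ and $\sigma(G\cup H')=\{\{t,a\}\}$. So $H$ or $H'$ distinguishes $F$ from $G$. From now on, both have the argument set $A$.

It suffices to find an expansion under which the $\sigma$-*labellings* differ. Indeed, given a framework with arguments $B$, add a fresh $x'$ and the link $x'\Leftarrow\neg x$ for each $x\in B$. The new complete labellings are

$$\big(T\cup(B\setminus U)',\ U\cup(B\setminus T)'\big),$$

where $(T,U)$ ranges over the old ones. This correspondence preserves and reflects totality, inclusion of in-sets, and inclusion of undecided sets. Moreover, the new extension determines $(T,U)$.

Fix an ordered labelling $s=(T,U,<)$ of $A$ and a fresh $t$, and put $\lambda=(T+t,U+t)$. Let $H_0$ have the arguments $A+t$ and the links

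$$x\Leftarrow\neg x\quad(x\in A\setminus T),\qquad x\Leftarrow\neg t\quad(x\in A\setminus U).$$

Every ordering of $\lambda$ is a schedule of $H_0$, and these links prevent any argument from being pending or open. For $K\in\{F,G\}$, Lemma 2(2) therefore gives three tests.

- Let $H_1$ extend $H_0$ by $x\Leftarrow y$ whenever $y$ immediately precedes $x$ in $<$. These links force the order $<$ on $U$. So $\lambda$ is complete in $K\cup H_1$ iff $s$ is a schedule of $K$.
- For $a\in A\setminus U$, let $H_2$ be $H_0$ without $a\Leftarrow\neg t$. The self-attack of $a$ holds at $(U+t,T+t)$. So if $s$ is a schedule of $K$, then $\lambda$ is complete in $K\cup H_2$ iff $a\notin\mathit{open}_K(s)$.
- For $a\in U\setminus T$, let $H_3$ be $H_0$ without $a\Leftarrow\neg a$. If $s$ is a schedule of $K$, then $\lambda$ is complete in $K\cup H_3$ iff $a\notin\mathit{pend}_K(s)$.

With $H_1$ or $H_2$, every complete extension lies within $T+t$. If $\lambda$ is complete, it is thus the only preferred labelling, and hence semi-stable. It is also stable if $s$ is total.

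With $H_1$ or $H_3$, every complete labelling $(T',U')$ has $U'\subseteq U+t$. If $\lambda$ is complete, then $T'=D(U')\supseteq D(U+t)=T+t$, so $\lambda$ is grounded.

Consequently, any violation of the condition for $\sigma$ yields an expansion under which $\lambda$ is a $\sigma$-labelling on one side and not even complete on the other. Only attacks and necessities were used. ∎

Corollary 1 follows by comparing the rows of the table.

### Proof of Lemma 3

The pairs $(W+i,[k]\setminus(W+i))$ and $(V,[k]\setminus V)$ are implicants of $p$ and $n$, where $k$ is the respective arity. This gives the two claims that a link holds. Under the conditions for failure, we have $X_\ell\subseteq W\subseteq Y_\ell$ in (1) and $X_\ell\subseteq V+j\subseteq Y_\ell$ in (2). Lemma 1(2) applies. ∎

### Proof of Proposition 1

In the proof of Theorem 1, only $H_1$ uses necessities. If Γ is antitone, being a schedule does not depend on the order, by Lemma 1(3). Then $H_0$ can replace $H_1$.

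Otherwise, add a fresh $z$ attacked by $t$, and replace each $x\Leftarrow y$ in $H_1$ by $x\Leftarrow\mathsf{sup}_{t,z}(y)$. The argument $z$ is out in every complete labelling. By Lemma 3, the new link forces $y<x$ in any schedule on $\lambda$, and it holds when $t$ comes first and $y<x$. The first test and the conclusions drawn from it are unchanged. ∎

### Proof of Lemma 4

Strong equivalence is preserved by union with a common framework. If $F\equiv_\sigma G$ and $\ell$ is a link of $G$, then $F+\ell\equiv_\sigma G+\ell=G\equiv_\sigma F$. Conversely, adding entailed links one at a time gives $F\equiv_\sigma F\cup G\equiv_\sigma G$.

Adding $\ell$ to $F$ can only remove a schedule, or remove $a$ from the pending or open arguments of a schedule. Conditions (W1)–(W3) describe these changes, so the second claim follows from Theorem 1. ∎

### Proof of Proposition 2

A witness can be guessed and checked in polynomial time, which gives the coNP bound. Let $S$ be the set of arguments occurring in $\ell$, including its target $a$. Its size is bounded in terms of Γ.

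*Antitone types.* Whether a link holds at $(X,Y)$ depends only on $Y$. Intersecting $T$ and $U$ with $S$ preserves every link that holds, and it does not affect $\ell$. So it turns a witness into a witness. There are boundedly many labellings with $U\subseteq S$. Each can be checked by quantifying universally over the links of $F$. This is a first-order condition on the arguments of $\ell$.

*Reduction for the other cases.* We reduce the search for a witness to boundedly many instances of the following *extension problem*. Given a framework, a bounded set $S$, and $T_S\subseteq U_S\subseteq S$, is there a schedule with $T\cap S=T_S$ and $U\cap S=U_S$? For stb, we take $T_S=U_S$ and require the schedule to be total.

For (W1), enumerate the labels on $S$ with $a\in U_S$, and the set $B\subseteq U_S\setminus\{a\}$ of arguments that follow $a$. Keep the choices under which $\ell$ fails at $s(a)$. Enforce the order by adding $b\Leftarrow a$ for all $b\in B$. If further arguments follow $a$ in a solution, $\ell$ still fails. Necessities are simple, Horn and monotone, so the class of types is preserved.

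For (W2) and (W3), the labels on $S$ determine whether $\ell$ fails. Add a fresh $a^*$ to the framework and to $S$. For each link with target $a$, add a copy with target $a^*$ and the same right-hand side. For a schedule $s$ of $F$:

- An undecided $a$ is pending iff $s$ extends to a schedule in which $a^*$ is in. For the forward direction, put $a^*$ at the end of $T$.
- An out argument $a$ is open iff $s$ extends to a schedule in which $a^*$ is not out. For the forward direction, put $a^*$ last, labelled in if $s$ is total and undecided otherwise.

The converses follow from Lemma 1(1). It remains to solve the extension problem.

*Monotone types.* Here $\Phi(X,Y)$ depends only on $X$. Derive arguments greedily, avoiding $S\setminus T_S$, to obtain $T_1$. Continue, now avoiding only $S\setminus U_S$, to obtain $U_1$. The result is a schedule, which is total if $T_S=U_S$. By induction along its order, any solution has $T\subseteq T_1$ and $U\subseteq U_1$. So a solution exists iff $T_S\subseteq T_1$ and $U_S\subseteq U_1$.

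*Horn types.* Call a labelling *supported* if $T\subseteq\Phi(T,U)$ and $U\subseteq\Phi(U,T)$. The labelling of a schedule is supported.

Introduce Boolean variables for $x\in T$ and $x\in U$. Each link imposes a condition on boundedly many of them. By Lemma 1(4), this condition is closed under intersection, so it is expressed by a Horn formula of bounded size. The inclusion $T\subseteq U$, the prescribed labels, and totality are also Horn conditions. In polynomial time we can therefore either reject or find the least supported labelling $(T_0,U_0)$ meeting these requirements.

We claim that if there is a solution $(T,U,<)$, then $(T_0,U_0)$ carries a schedule. We have $T_0\subseteq T$ and $U_0\subseteq U$. List $T_0$ and then $U_0\setminus T_0$, each according to $<$.

- For $x\in T_0$, its links hold at $(U_{<x},U)$ and at $(T_0,U_0)$. Hence they hold at $(U_{<x}\cap T_0,U_0)$.
- For $x\in U_0\setminus T_0$, its links hold at $(U_{<x},T)$ and at $(U_0,T_0)$. Hence they hold at $(U_{<x}\cap U_0,T_0)$.

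In both cases the first component consists of predecessors of $x$ in the new list. This proves the claim. Finally, whether a given labelling carries a schedule can be tested greedily, first on $T_0$ and then on $U_0\setminus T_0$, because extra predecessors never make a link fail.

*Simple types.* Draw an edge from the target of each link to the arguments in its slots $M$. Let $T_0$ and $U_0$ be the sets reachable from $T_S$ and $U_S$, allowing paths of length zero. By Lemma 1(3), a solution exists iff

- $(T_0,U_0)$ has the prescribed labels on $S$;
- the graph has no cycle within $U_0$;
- $f'((U_0)_{\ell'}\setminus M)=1$ for every link $\ell'$ with target in $T_0$; and
- $f'((T_0)_{\ell'}\setminus M)=1$ for every link $\ell'$ with target in $U_0$.

Here $M$ and $f'$ belong to the type of $\ell'$. The conditions are necessary because every solution has $T\supseteq T_0$ and $U\supseteq U_0$, and edges from $U$ lead to earlier arguments. They are sufficient because we can list $T_0$ and then $U_0\setminus T_0$ in reverse topological order. They are first-order conditions over reachability, so they and their negations can be tested in NL. ∎

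### Proof of Lemma 5

Let $p\in\Gamma$ be non-antitone. Let $E$ have as arguments the variables of $C$ and fresh $t,z$. Turn each constraint into a link by writing $t$ for $1$ and $z$ for $0$. Add the link $z\Leftarrow p(z,\dots,z)$. We establish two facts.

**(A)** *If $N$ is a model of $C$, then $E$ has a total schedule with $T=N+t$.*

Put $t$ first and list $N$ in the order given by acyclicity. For each link $\ell$ with target $x\in N$, we have $(T_{<x})_\ell=T_\ell$. Its type is true on this set because $N$ is a model. Lemma 1(2) applies.

**(B)** *If $(T,U,<)$ is a schedule of $E$ with $t\in U$, then the variables in $T$ form a model of $C$.*

First, $z\notin T$, since otherwise Lemma 1(2) would make $p$ constantly true. Let $\ell$ come from a constraint with left side $x\in T$. Let $Z$ consist of the slots occupied by $t$ or by a variable in $T$. Then $(U_{<x})_\ell\subseteq Z\subseteq U_\ell$, so the type of $\ell$ is true on $Z$. Thus the constraint is satisfied.

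*Case 1: Γ is not monotone.* Take a fresh argument $h$ and the links

$$\ell_1:\ h\Leftarrow\mathsf{sup}_{g,h}(t),\qquad \ell_2:\ h\Leftarrow\mathsf{att}_{g,h}(h),\qquad \ell_3:\ h\Leftarrow\mathsf{att}_{g,h}(g).$$

Let $F$ extend $E$ by $h,\ell_1,\ell_2$, and let $G=F+\ell_3$.

Suppose a model contains $g$. Take the total schedule from (A), with $h$ out. By Lemma 3, $\ell_1$ and $\ell_2$ hold at $(T,T)$, and $\ell_3$ fails there. This gives (W3) for every $\sigma\ne{\rm gr}$. For gr, append $h$ as undecided to obtain (W1). Hence $F\not\equiv_\sigma G$.

Conversely, let $(T,U,<)$ be a witness for $\ell_3$. Each of (W1)–(W3) supplies a pair $(X,Y)$ at which $\ell_1,\ell_2$ hold and $\ell_3$ fails, and which satisfies

$$X\subseteq U,\qquad h\notin X,\qquad\text{and}\qquad h\in Y\ \text{ or }\ Y=T.$$

Let $(I,J)$ be an implicant showing that $\ell_2$ holds. The links $\ell_2$ and $\ell_3$ differ only in slot $j$, and $j\notin I$ because $h\notin X$. Since $\ell_3$ fails, we must have $j\in J$ and $g\in Y$. From $j\in J$ we get $h\notin Y$, so $Y=T$ and $g\in T$.

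Now $\ell_1$ holds with $g\in Y$ and $h\notin X$. Lemma 3 gives $t\in X\subseteq U$. Applying (B) to the restriction of the schedule to $E$ yields a model containing $g$.

*Case 2: Γ is monotone.* Then $p$ is monotone and non-constant, so $x\Leftarrow p(y,\dots,y)$ holds at $(X,Y)$ iff $y\in X$. Let $F$ extend $E$ by a fresh $h$ and $h\Leftarrow p(g,\dots,g)$. Let $G$ additionally contain $h\Leftarrow p(z,\dots,z)$.

If a model contains $g$, append $h$ as in to the schedule from (A). This is a total witness of the form (W1).

Conversely, in any witness the link of $F$ with target $h$ holds at some $(X,Y)$ with $X\subseteq U$. So $g\in U$. The link of $z$ forces $z\notin U$. By monotonicity and Lemma 1(3), the variables in $U$ form a model of $C$. ∎

### Proof of Theorem 2

The upper bounds follow from Lemma 4 and Proposition 2, after comparing the argument sets.

In cases 2–4, Γ is not antitone, so Lemma 5 applies. Substituting constants into $p$ gives the constraints $x\to y$ and $x\to0$.

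If some $f\in\Gamma$ is not Horn, choose true sets $Z,Z'$ with $f(Z\cap Z')=0$. Put $1$ in the slots of $Z\cap Z'$, $b$ in those of $Z\setminus Z'$, $c$ in those of $Z'\setminus Z$, and $0$ elsewhere. This gives a function $e(b,c)$ with

$$e(1,0)=e(0,1)=1,\qquad e(0,0)=0.$$

*NL-hardness.* Given an acyclic graph with vertices $g$ and $v$, take $x\to y$ for each edge $(x,y)$, together with $v\to0$. No model contains $g$ iff $v$ is reachable from $g$. This reduction works for every non-antitone Γ.

*P-hardness for monotone Γ.* A monotone Horn type is constantly false or a conjunction of slots, and hence simple. So Γ contains a non-Horn type, and $e$ is disjunction.

Take a monotone circuit of fan-in two with output $g$. For a gate $d=a\wedge c$, use $d\to a$ and $d\to c$. For $d=a\vee c$, use $d\to e(a,c)$. For a false input $a$, use $a\to0$. The system is acyclic. The true nodes form a model, and every model contains only true nodes. So some model contains $g$ iff the circuit is true.

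*P-hardness for Horn Γ.* A non-simple Horn type $f$ has a least true set $M$ and is not antitone on the supersets of $M$. So there are $M\subseteq Z\subseteq Z'$ with $f(Z)=0$ and $f(Z')=1$. Put $1$ in the slots of $M$, $c$ in those of $Z\setminus M$, $b$ in those of $Z'\setminus Z$, and $0$ elsewhere. This gives $e'(c,b)$ with

$$e'(0,0)=e'(1,1)=1,\qquad e'(1,0)=0.$$

Take a topologically sorted monotone circuit in which each gate has two distinct inputs, and a fresh variable $g$. Use the constraints

- $g\to a$ for each true input $a$, and $o\to0$ for the output $o$;
- $a\to d$ and $c\to d$ for each gate $d=a\vee c$;
- $a\to e'(c,d')$ and $d'\to d$ for each gate $d=a\wedge c$, where $a$ precedes $c$ and $d'$ is fresh.

The system is acyclic: use the reverse topological order, with $d'$ directly after $d$ and with $g$ last. A model containing $g$ contains every true node, so none exists if the circuit is true. If the circuit is false, we obtain a model from $g$, the true nodes, and the variables $d'$ of the true conjunction gates.

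*coNP-hardness.* Now Γ provides both $e$ and, through a non-monotone type, the constraint $x\to\neg y$. Take a 3-CNF formula and a fresh $g$. For each clause $l_1\vee l_2\vee l_3$, introduce fresh variables $c,r,s_1,s_2,s_3$ and the constraints

$$g\to c,\qquad c\to e(s_1,r),\qquad r\to e(s_2,s_3),\qquad s_i\to l_i\quad(i=1,2,3).$$

The system is acyclic. A model containing $g$ contains some $s_i$ for each clause, so it satisfies the formula. Conversely, take a satisfying assignment and make $g$ and all $c$ true. For each clause, make exactly one $s_i$ true, chosen so that $l_i$ is true, and make $r$ true iff $i\ne1$. This is a model, whatever the value of $e(1,1)$. So the frameworks of Lemma 5 are strongly equivalent iff the formula is unsatisfiable. ∎

### Proof of Corollary 2

By Section 3.2, strict normal updates are expansions of frameworks. The distinguishing expansions in Theorem 1 correspond to strict h-unique programs. So strong equivalence under $\uplus$ coincides with $\equiv_\sigma$.

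The operator $\Phi$ of a normal program can be evaluated in polynomial time. A violation of the conditions of Theorem 1 can therefore be guessed and checked, which gives membership in coNP.

For hardness, use the last reduction with $\Gamma=\{x,\neg x,x\vee y\}$, taking $p=x$ and $n=\neg x$. Each argument is the target of at most one disjunctive link, so it heads one or two rules.

Finally, strict h-unique programs correspond to $\{x,\neg x\}$-frameworks, to which Theorem 2(2) applies. ∎

### Proof of Theorem 3

The framework $\kappa_\sigma(F)$ contains $F$ and adds only entailed links. By Lemma 4, it is strongly equivalent to $F$. Strongly equivalent frameworks have the same arguments and entail the same links. Hence $\kappa_\sigma$ is a kernel.

There are polynomially many Γ-links over $A$, so Proposition 2 gives both positive claims.

A polynomial-time kernel puts strong equivalence in P. By Theorem 2(4), this implies P = NP if Γ is neither Horn nor monotone.

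A first-order kernel puts strong equivalence of frameworks on a common argument set in AC⁰. Suppose Γ is not antitone, and consider the NL-hardness reduction with the vertex set, $g$ and $v$ fixed. Each possible link is always present, never present, or present exactly when one particular edge is. So reachability in acyclic graphs would be in AC⁰, a contradiction. ∎

### Proof of Theorem 4

Suppose Γ is antitone. Let $\pi(x_0)$ be the rule $x_0\gets\mathtt{not}\,\mathit{out}(x_0)$. Let $\pi_f$ contain $\mathit{out}(x_0)\gets\{x_i\mid i\in Z\}$ for each $Z$ with $f(Z)=0$. From a set $T$ of arguments, these rules derive $\mathit{out}(a)$ iff some link $\ell$ with target $a$ is false on $T_\ell$. By Lemma 1(3), this means $a\notin D(T)$. So the answer sets restrict to exactly the sets with $T=D(T)$.

Now suppose that Γ is not antitone and $\tau$ is faithful. Let $F_m$ have the arguments $t,z,a_1,\dots,a_m$ and the links

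$$z\Leftarrow\mathsf{sup}_{t,z}(z),\qquad a_{r+1}\Leftarrow\mathsf{sup}_{t,z}(a_r)\quad(1\le r<m).$$

By Lemmas 2 and 3, $T=\{t,a_1,\dots,a_m\}$ is stable. Let $S$ be an answer set of $\tau(F_m)$ that restricts to $T$.

Colour each index $r$ by the set of atoms of $S$ that mention no argument other than $a_r,t,z$, with $a_r$ replaced by a placeholder. The number of colours is bounded independently of $m$. For large $m$, there are therefore indices $r$ and $q\ge r+3$ of the same colour. Put

$$\ell:\ a_q\Leftarrow\mathsf{sup}_{t,z}(a_{q-1}),\qquad \ell':\ a_r\Leftarrow\mathsf{sup}_{t,z}(a_{q-1}),\qquad F'=F_m+\ell'.$$

The set $T$ is not stable in $F'$, since Lemma 3 would force $a_r<\dots<a_{q-1}<a_r$. We construct an answer set of $\tau(F')$ that nevertheless restricts to $T$.

Let $R$ and $R'$ be the programs contributed by $\ell$ and $\ell'$. Renaming $a_q$ to $a_r$ is an isomorphism $\rho$ from $R$ to $R'$. Call an atom of $R$ *private* if it mentions both $a_q$ and $a_{q-1}$. Private atoms occur in no part of $\tau(F_m)$ other than $R$. Their images do not occur in $\tau(F_m)$ at all, because no link of $F_m$ contains both $a_r$ and $a_{q-1}$. Define

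$$S'=S\cup\{\rho(\alpha)\mid\alpha\in S\text{ is private}\}.$$

For every atom $\alpha$ of $R$, we have $\alpha\in S$ iff $\rho(\alpha)\in S'$. For private atoms this holds by definition. For other atoms mentioning $a_q$, it follows from the equality of colours. The remaining atoms are fixed by $\rho$. Hence $S'$ is a model of $\tau(F')^{S'}$.

Let $X\subseteq S'$ be any model of this reduct. Then $X\cap S$ is a model of $\tau(F_m)^S$, so $S\subseteq X$. Let $S_0$ result from $S$ by deleting the private atoms $\alpha$ with $\rho(\alpha)\notin X$. For every atom $\alpha$ of $R$, we now have $\alpha\in S_0$ iff $\rho(\alpha)\in X$. So $S_0$ satisfies $R^S$. It also satisfies the rest of $\tau(F_m)^S$, which contains no private atom. Minimality of $S$ gives $S_0=S$, and therefore $X=S'$.

Thus $S'$ is an answer set of $\tau(F')$. It differs from $S$ only in auxiliary atoms, so it restricts to $T$. This contradicts faithfulness. ∎
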